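# Minimax sequential relative error prediction for functional time series under i.i.d. censorship of unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-step prediction, under squared relative error, of responses censored by i.i.d. variables of unknown law. The covariates and responses may form any sequence, even one that reacts to past censoring. We assume that the responses are bounded away from zero, that the forecasts are bounded, and that each response is recorded with probability at least a known $\gamma>0$. We prove that there is a forecaster whose cumulative loss on the true responses exceeds that of the best of $N$ experts by $O(\gamma^{-1}\log(N/\epsilon))$, at all times simultaneously, with probability at least $1-\epsilon$. The order $\gamma^{-1}\log N$ is optimal even for independent data and a known censoring law. We also find the minimax regret over Hölder classes on sets with polynomial metric entropy, or with polynomial covering numbers outside one critical exponent. The main tool is a Freedman inequality for variables that are centered only with respect to the censored past. The optimal forecasters come from a minimax theorem and are not explicit.

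**Keywords:** Censored data · Functional data analysis · Martingale inequality · Mean square relative error · Minimax regret.

**Mathematics Subject Classification:** Primary 62M20 · Secondary 62N01, 62C20, 60G42.

## 1. Introduction

Relative error regression predicts a positive response while limiting the influence of its large values (Park and Stefanski, 1998). Demongeot et al. (2016) developed it for functional covariates. Fetitah et al. (2021) treated censored functional time series, with the aim of forecasting daily electricity peaks from temperature curves. They proved an almost sure rate and stated a central limit theorem for a kernel estimator with Kaplan–Meier weights. Their assumptions include stationarity, polynomial strong mixing, a bound on joint small ball probabilities, and bandwidths tied to the mixing rate.

Related work also rests on a stochastic model for the series. See Bouhadjera and Ould-Saïd (2019) and Boucetta et al. (2023) for relative error with incomplete data, Chaouch and Khardani (2015) for ergodic censored curves, and Matsuoka and Torrent (2026) for recent results under mixing. Ausset et al. (2022) study censored risk minimization for independent data. Such models are hard to justify for series with seasons, breaks and outliers.

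With complete data, forecasting needs no model. For bounded quadratic losses, one can match the best of $N$ forecasting rules on every sequence, up to a total excess loss, or *regret*, of order $\log N$ (Vovk, 1990; Cesa-Bianchi and Lugosi, 2006). Rakhlin and Sridharan (2014) obtained the corresponding nonparametric rates, and such aggregation methods are used in load forecasting (Ziel, 2021).

There are extensions to a known noise channel (Weissman and Merhav, 2001), to labels sampled at a known rate (Cesa-Bianchi et al., 2005), and to censoring levels chosen by the forecaster (Lugosi et al., 2024). Fernandez et al. (2024) bound the regret for the observed likelihood of a parametric survival model. Random censorship poses a different problem. The loss concerns responses that may never be seen, and the chance of seeing a response depends on its value through an unknown function. We know of no earlier minimax regret result for this problem.

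In this paper we show that ignorance of the censoring law costs only a constant factor. Suppose that the censoring is i.i.d., the responses are bounded below, the forecasts are bounded, and each response is recorded with probability at least a known $\gamma$. Then the minimax regret after $n$ rounds has order $\min\{n,\gamma^{-1}\log N\}$, whether or not the censoring law is known. As a consequence, the optimal prediction rates for independent data remain attainable with no stationarity, mixing or small ball condition. Our criterion is prediction error along the series, whereas Fetitah et al. (2021) study estimation at a fixed curve.

The natural approach, which inserts a running Kaplan–Meier estimate into an aggregation rule, can have unbounded regret (Proposition 4.3). Our proof uses a sequential imputation that depends only on ranks and censoring indicators. It is related to redistribution to the right (Efron, 1967) and to geometric resampling (Neu and Bartók, 2016; Kocák et al., 2016). The passage from a probability inequality to a forecaster follows the duality method of Abernethy et al. (2009) and Rakhlin and Sridharan (2014, 2017).

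Section 2 describes the model and the imputation. Section 3 contains the assumptions and main results, and Section 4 gives applications. All proofs are in the Appendix.

## 2. Model

### 2.1 Background

Round $t=1,2,\dots$ has a covariate $X_t$ in a semi-metric space $(\mathcal F,d)$ and a response $Y_t>0$. As usual, $d$ satisfies the triangle inequality. The loss of a forecast $a$ is
$$\ell(a,y)=\Big(\frac{y-a}{y}\Big)^2 .$$

Recording $Y_t$ requires a follow-up $V_t\ge0$, and the available follow-up is $C_t\ge0$. After round $t$ we observe
$$T_t=V_t\wedge C_t,\qquad \delta_t=\mathbb 1\{C_t\ge V_t\},\qquad \delta_tY_t .$$
Ordinary right censoring is the case $V_t=Y_t$. For a cost accumulated over a lifetime, $V_t$ is that lifetime. For a daily peak, $V_t$ is the length of the day and $C_t$ is the time at which the meter stops.

Before round $t$, finitely or countably many *experts* announce forecasts $f_{k,t}$. An expert may be a fixed function of $X_t$. It may also be an estimator fitted to the censored past, such as that of Fetitah et al. (2021) with a given bandwidth rule and semi-metric.

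A *forecaster* chooses $\widehat Y_t$ as a measurable function of the earlier observations and of the covariates and expert forecasts up to round $t$. Its regret against expert $k$ is
$$R_n(k)=\sum_{t=1}^n\big[\ell(\widehat Y_t,Y_t)-\ell(f_{k,t},Y_t)\big]. \tag{1}$$
The sum includes the censored rounds. We write $R_n(f)$ when the expert forecasts $f(X_t)$.

### 2.2 Construction of the imputation

Define the *stack* at time $u$ by
$$\mathcal S_u=\{t\le u:\ \delta_t=1\ \text{ and }\ T_s<T_t\ \text{ for all } t<s\le u\}.$$
It consists of the uncensored rounds that have outlasted every later observation. The values $V_t$ decrease strictly along it.

The *donor* of round $u$ is $\iota(u)=\max\mathcal S_u$, so an uncensored round is its own donor. For example, if the observations are $5,3,2^+,4^+$, where $+$ marks censoring, then the donors are rounds $1,2,2,1$.

Given quantities $b_t$ that are known when $\delta_t=1$, we estimate $\sum_{t\le n}b_t$ by
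$$\widehat S_n(b)=\sum_{u=1}^n b_{\iota(u)}, \tag{2}$$
where a term is zero if the stack is empty.

## 3. Assumptions and main results

### 3.1 General context

Fix $B\ge2$ and $\gamma\in(0,1]$, both known to the forecaster, and put $\Gamma=1/\gamma$. For a law $G$ on $[0,\infty)$, write $\bar G(v)=G([v,\infty))$. An *environment* is a probability space with a filtration $(\mathcal H_t)_{t\ge0}$ on which the following hold for every $t$.

**(H1)** The variables $X_t,Y_t,V_t$ and $f_{k,t}$ are $\mathcal H_{t-1}$-measurable, with $Y_t\ge1$ and $0\le f_{k,t}\le B$.

**(H2)** The variable $C_t$ is $\mathcal H_t$-measurable. Its conditional law given $\mathcal H_{t-1}$ is $G$, the same for all $t$.

**(H3)** $\bar G(V_t)\ge\gamma$.

The measurability in (H1) says only that a round is fixed before its own censoring variable is drawn. Any series independent of the i.i.d. sequence $(C_t)$ has this property, since the whole series can be put in $\mathcal H_0$. The law $G$ is unknown and may have atoms.

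Assumption (H3) corresponds to the condition $\bar G(\tau_F)>0$ of Fetitah et al. (2021), and Corollary 4.2 relaxes it. The lower bound on $Y_t$, normalized to $1$ by scale invariance, is stronger than their inverse moment condition. It keeps the loss bounded on arbitrary sequences.

Throughout, $c,c',c_0$ denote positive constants that do not depend on $n,N,\gamma$ or the environment. The same holds for the constants implied by $\asymp$.

### 3.2 Bounded regret

**Theorem 3.1** Let $p_k>0$ with $\sum_kp_k=1$.

(i) There is a forecaster with values in $[0,B]$, depending only on $B$, $\gamma$ and $(p_k)$, with the following property. Under (H1)–(H3), for every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
$$R_n(k)\le \frac{cB^2}{\gamma}\,\log\frac{2}{\epsilon p_k}\qquad\text{for all } n \text{ and all } k, \tag{3}$$
where $c$ is an absolute constant.

(ii) With $N\ge2$ experts, for every $n\ge1$,
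$$\inf_{\text{forecasters}}\ \sup_{\text{environments}}\ \mathbb E\max_{k\le N}R_n(k)\ \asymp\ \min\Big\{n,\frac{\log N}{\gamma}\Big\},$$
with constants depending only on $B$. The lower bound already holds for i.i.d. data, ordinary right censoring and a known $G$.

In particular, the regret against each expert is almost surely bounded above over all time.

### 3.3 Minimax rates for functional covariates

Suppose that the covariates lie in a totally bounded set $\mathcal K\subset\mathcal F$, with covering numbers $\mathcal N(h)$. For $0<\beta\le1$, let
$$\mathcal R=\{f:\mathcal K\to[0,B]\ :\ |f(x)-f(x')|\le d(x,x')^\beta\}.$$
We consider two regimes as $h\to0$, where $D>0$.

**(K1)** $\mathcal N(h)\asymp h^{-D}$.

**(K2)** $\log\mathcal N(h)\asymp h^{-D}$.

The first describes finite-dimensional and fractal sets. The second describes infinite-dimensional sets such as balls of smooth curves. Put
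$$\mathcal V_n=\inf_{\text{forecasters}}\ \sup_{\text{environments}}\ \frac1n\,\mathbb E\sup_{f\in\mathcal R}R_n(f).$$

**Theorem 3.2** Assume (H1)–(H3) and $\gamma n\ge2$. Then
$$\mathcal V_n\asymp\begin{cases}(\gamma n)^{-2\beta/(2\beta+D)}&\text{under (K1) with } D<2\beta,\\ (\gamma n)^{-\beta/D}&\text{under (K1) with } D>2\beta,\\ (\log \gamma n)^{-\beta/D}&\text{under (K2).}\end{cases}$$
The constants depend only on $B$, $\beta$ and $\mathcal K$. The lower bounds hold for ordinary right censoring and a known $G$.

These are the complete-data rates with $n$ replaced by $\gamma n$.

### 3.4 An exponential inequality

In this subsection $G$ may be random, provided that it is $\mathcal H_0$-measurable. It may therefore be correlated with the whole series.

Call a filtration $(\mathcal A_t)$ *admissible* if $\mathcal A_t\subset\mathcal H_t$ and if the variables $\delta_s$ and $\mathbb 1\{T_s<T_{s'}\}$, for $s,s'\le t$, are $\mathcal A_t$-measurable. Call a sequence $(a_t)$ *recordable* for this filtration if $|a_t|\le1$, $a_t$ is $\mathcal H_{t-1}$-measurable, and $\delta_ta_t$ is $\mathcal A_t$-measurable. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal A_t]$.

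**Theorem 3.3** Assume (H1)–(H3), with $G$ possibly random. Let $(\mathcal A_t)$ be admissible and $(a_t)$ recordable. Then, for $0<\kappa\le1$ and $y>0$,
$$\mathbb P\Big(\sup_n\sum_{t=1}^n\big(a_t-\mathbb E_{t-1}a_t-\kappa\,\mathbb E_{t-1}a_t^2\big)>y\Big)\le4\exp\Big(-\frac{\gamma\kappa y}{30000}\Big).$$

Without censoring, this is a form of the inequality of Freedman (1975). With censoring, $a_t$ need not be $\mathcal A_t$-measurable, so the centered terms are not martingale differences. Weighting by $\delta_t/\bar G(V_t)$ does not restore measurability, because $G$ is hidden.

## 4. Applications

### 4.1 Regression without mixing, and outliers

**Corollary 4.1** Assume (H1)–(H3) and $X_t\in\mathcal K$. Suppose that some $r\in\mathcal R$ is the relative error regression function at every time:
$$\mathbb E[Y_t^{-1}|X_t]=r(X_t)\,\mathbb E[Y_t^{-2}|X_t]. \tag{4}$$
There is a forecaster, not depending on $n$ or on the environment, such that for $\gamma n\ge2$,
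$$\frac1n\,\mathbb ER_n(r)\le c\begin{cases}(\gamma n)^{-2\beta/(2\beta+D)}&\text{under (K1)},\\ (\log\gamma n)^{-2\beta/D}&\text{under (K2)}.\end{cases}$$
Both orders are minimax optimal, even for i.i.d. data and a known $G$.

If (4) also holds conditionally on all the data available before round $t$, then the left side equals $n^{-1}\sum_{t\le n}\mathbb E[(\widehat Y_t-r(X_t))^2/Y_t^2]$.

**Corollary 4.2** Assume (H1), (H2) and $V_t=Y_t$. In place of (H3), assume only that $\bar G(\tau)\ge\gamma$ for a known $\tau\ge B$. Then Theorem 3.1(i) holds, for a forecaster that also uses $\tau$, with
$$\frac{2B}{\tau}\,\#\{t\le n:Y_t>\tau\}$$
added to the right side of (3).

Thus each response above $\tau$ adds at most $2B/\tau$ to the bound, whatever its size and timing, even if it can never be recorded.

### 4.2 Comparison with Kaplan–Meier weights

Let $\bar G_{t-1}$ be the left-continuous Kaplan–Meier estimator of $\bar G$ from the first $t-1$ rounds, kept constant beyond the largest observation. Put
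$$\widehat w_t=\frac{\delta_t}{\max\{\gamma,\bar G_{t-1}(T_t)\}},\qquad \eta=\frac{\gamma}{8B^2}.$$
Inserting these weights into the product rule of Cesa-Bianchi et al. (2007) gives an explicit forecaster. Start from $\pi_{k,1}=p_k$, and set
$$\widehat Y_t=\sum_k\pi_{k,t}f_{k,t},\qquad \pi_{k,t+1}=\pi_{k,t}(1+\eta\widehat w_tg_{k,t}), \tag{5}$$
where $g_{k,t}=\partial_a\ell(\widehat Y_t,Y_t)(\widehat Y_t-f_{k,t})$.

**Proposition 4.3** Assume (H1)–(H3), with $G$ continuous and $(V_t)$ independent of $(C_t)$. The forecaster (5) satisfies
$$\mathbb ER_n(k)\le8B^2\gamma^{-1}\log(1/p_k)+24B^2\gamma^{-3}(1+\log n).$$
For $\gamma=1/4$ and two equally weighted experts, there is such an environment, with i.i.d. responses, in which its regret tends to infinity with probability at least $1/2$.

## Conclusions

Under (H1)–(H3), sequential relative error prediction with an unknown censoring law has the same minimax order as prediction when a fraction $1-\gamma$ of the responses is deleted at random. This holds for finite sets of experts and for the Hölder classes of Theorem 3.2, with no restriction on the dependence of the series.

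The optimal forecasters require $\gamma$ and are not explicit, and the numerical constants are large. An efficient rule attaining (3) remains to be found. The results do not cover censoring laws that vary with time or with the covariate.

## Appendix

We begin with Theorem 3.3, on which the optimal upper bounds rest.

**Proof of Theorem 3.3**

Put $W=1/\bar G$. This function is nondecreasing, with $W(0)=1$ and $W(V_t)\le\Gamma$.

For $t\in\mathcal S_u$, let $L_{t,u}=V_{t^+}$, where $t^+$ is the next element of $\mathcal S_u$. Let $L_{t,u}=0$ if $t$ is the last element. For $t\le u$ define
$$\omega_{t,u}=\big[W(V_t)-W(L_{t,u})\big]\mathbb 1\{t\in\mathcal S_u\},\qquad \omega^+_{t,u}=\omega_{t,u}+\mathbb 1\{\iota(u)=t\}.$$
One may think of $\omega_{t,u}$ as the weight still owed to round $t$ at time $u$. The theorem follows from three lemmas, each under its hypotheses.

**Lemma A.1** We have $\omega^+_{t,t}=\delta_tW(V_t)$, and $\mathbb E[\omega^+_{t,u}|\mathcal H_{u-1}]=\omega_{t,u-1}$ for $u>t$.

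**Lemma A.2** If $(b_t)$ is recordable, there is an $(\mathcal A_n)$-martingale $M_n$, with $M_0=0$, such that
$$\Big|\widehat S_n(b)-\sum_{t\le n}\mathbb E_{t-1}b_t-M_n\Big|\le\Gamma,\qquad \mathbb EM_n^2\le72\,\Gamma\sum_{t\le n}\mathbb Eb_t^2 .$$

**Lemma A.3** Let $(b_t)$ be recordable, let $0<\kappa\le1$, and put
$$U_n=\widehat S_n(b)-\sum_{t\le n}\mathbb E_{t-1}(b_t+\kappa b_t^2).$$
Then $\mathbb P(\sup_nU_n>y)\le2\cdot2^{-\gamma\kappa y/1200}$ for all $y>0$.

To deduce the theorem, take $b_t=a_t/2+\kappa a_t^2/4$. Then $|b_t|\le|a_t|$, so
$$b_t-\tfrac\kappa4b_t^2\ge\tfrac12a_t,\qquad b_t+\tfrac\kappa4b_t^2\le\tfrac12(a_t+\kappa a_t^2).$$
Apply Lemma A.3 twice with parameter $\kappa/4$: to $(b_t)$ with the filtration $(\mathcal A_t)$, and to $(-b_t)$ with the admissible filtration $(\mathcal H_t)$. The two processes are
$$\widehat S_n(b)-\sum_{t\le n}\mathbb E_{t-1}\big(b_t+\tfrac\kappa4b_t^2\big)\qquad\text{and}\qquad-\widehat S_n(b)+\sum_{t\le n}\big(b_t-\tfrac\kappa4b_t^2\big).$$
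Their sum is at least half the sum in the theorem. If the latter exceeds $y$, one of the two processes exceeds $y/4$. This has probability at most $4\cdot2^{-\gamma\kappa y/19200}$, which gives the stated bound. ∎

**Proof of Lemma A.1**

The first identity follows from $W(0)=1$. For the second, both sides vanish if $t\notin\mathcal S_{u-1}$.

Let $t\in\mathcal S_{u-1}$, and write $L=L_{t,u-1}$ and $v=V_t\wedge V_u$. For $x\le V_u$ put $\zeta(x)=W(x)\mathbb 1\{C_u\ge x\}$. We claim that
$$\omega^+_{t,u}-\omega_{t,u-1}=\zeta(L\wedge V_u)-\zeta(v). \tag{6}$$

If $T_u<L$, then $t$ and its successor both stay in the stack, so the left side is zero. The right side is also zero, because either $V_u<L$, or $C_u<L\le V_u$.

If $T_u\ge L$, all elements of $\mathcal S_{u-1}$ after $t$ leave the stack, and $\zeta(L\wedge V_u)=W(L)$. There are three cases.

- If $C_u<v$, then round $u$ is censored and $t$ is its donor. Hence $\omega^+_{t,u}=W(V_t)$.
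- If $C_u\ge v$ and $V_u<V_t$, then $u$ becomes the successor of $t$. Hence $\omega^+_{t,u}=W(V_t)-W(v)$.
- If $C_u\ge v$ and $V_u\ge V_t$, then $t$ leaves the stack. Hence $\omega^+_{t,u}=0=W(V_t)-W(v)$.

In each case $\omega^+_{t,u}=W(V_t)-\zeta(v)$, which proves (6). By (H2), both terms on the right of (6) have conditional mean one given $\mathcal H_{u-1}$. ∎

**Proof of Lemma A.2**

*Step 1: projection.* For $u\ge t$, set
$$w_{t,u}=\mathbb E_u[\delta_tW(V_t)],\qquad z_{t,u}=\mathbb E_u\omega_{t,u},\qquad z^+_{t,u}=\mathbb E_u\omega^+_{t,u}.$$
The stack is $\mathcal A_u$-measurable, so $z^+_{t,u}=z_{t,u}+\mathbb 1\{\iota(u)=t\}$. We have
$$0\le z_{t,u}\le z^+_{t,u}\le w_{t,u}\le\Gamma .$$
All three variables vanish if $\delta_t=0$, and $w_{t,u}\ge1$ if $\delta_t=1$. The process $(w_{t,u})_{u\ge t}$ is a martingale. Lemma A.1 gives
$$z^+_{t,t}=w_{t,t},\qquad \mathbb E_{u-1}z^+_{t,u}=z_{t,u-1}\quad(u>t). \tag{7}$$

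If $t\in\mathcal S_u$ has a successor $t^+$, then $z^+_{t,u}=w_{t,u}-w_{t^+,u}$. If $t$ is the last element, then $z^+_{t,u}=w_{t,u}$. Outside the stack, $z^+_{t,u}=0$. The intervals $(w_{t,u}-z^+_{t,u},\,w_{t,u}]$ are therefore disjoint subsets of $(0,\Gamma]$. Consequently
$$\sum_{t\in\mathcal S_u}z^+_{t,u}\le\Gamma,\qquad \sum_{t\in\mathcal S_u}\frac{z^+_{t,u}}{\sqrt{w_{t,u}}}\le\int_0^\Gamma\frac{dx}{\sqrt x}=2\sqrt\Gamma. \tag{8}$$

*Step 2: the martingale.* Let $m_u=\sum_{t<u}b_t(z^+_{t,u}-z_{t,u-1})$. Only the products $\delta_tb_t$ enter this sum, so $(m_u)$ is a martingale difference sequence by (7). Comparing increments gives
$$\widehat S_n(b)+\sum_{t\le n}b_tz_{t,n}=\sum_{t\le n}b_tw_{t,t}+\sum_{u\le n}m_u .$$
The second term on the left has modulus at most $\Gamma$, by (8).

Since $\mathbb E[\delta_tW(V_t)|\mathcal H_{t-1}]=1$ and $(b_t)$ is recordable,
$$\mathbb E_{t-1}[b_tw_{t,t}]=\mathbb E_{t-1}b_t,\qquad \mathbb E[b_t^2w_{t,t}]=\mathbb Eb_t^2. \tag{9}$$
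We may thus take
$$M_n=\sum_{t\le n}(b_tw_{t,t}-\mathbb E_{t-1}b_t)+\sum_{u\le n}m_u .$$
The first sum has second moment at most $\Gamma\sum_t\mathbb Eb_t^2$. As $(1+\sqrt{56})^2<72$, it remains to prove
$$\sum_{u\le n}\mathbb Em_u^2\le56\,\Gamma\sum_{t\le n}\mathbb Eb_t^2. \tag{10}$$

*Step 3: separating the rounds.* For $t<u$ with $\delta_t=1$, abbreviate
$$(z,w)=(z_{t,u-1},w_{t,u-1}),\qquad (z',w')=(z^+_{t,u},w_{t,u}),$$
and put
$$\nu_{t,u}=\frac{z}{\sqrt w}+\frac{z'}{\sqrt{w'}},\qquad \chi_{t,u}=\frac{(z'-z)^2}{\nu_{t,u}},$$
with $0/0=0$. Set both to zero if $\delta_t=0$. By (8), $\sum_{t<u}\nu_{t,u}\le4\sqrt\Gamma$. The Cauchy–Schwarz inequality yields
$$m_u^2\le4\sqrt\Gamma\sum_{t<u}b_t^2\chi_{t,u}. \tag{11}$$

Let $q=z/w$ and $q'=z'/w'$, both in $[0,1]$. Let $\bar q=q'$ if $w'\ge w$, and $\bar q=q$ otherwise. Then
$$|z'-z|\le(w\wedge w')|q'-q|+\bar q\,|w'-w|.$$
Moreover, $\nu_{t,u}$ is at least $(q+q')\sqrt{w\wedge w'}$ and at least $\bar q\sqrt{w\vee w'}$. Using $(q'-q)^2\le2(q+q')(\sqrt{q'}-\sqrt q)^2$, we obtain
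$$\chi_{t,u}\le4\sqrt\Gamma\,w'\big(\sqrt{q'}-\sqrt q\big)^2+\frac{2(w'-w)^2}{\sqrt{w\vee w'}}. \tag{12}$$

*Step 4: telescoping.* Since $\mathbb E_{u-1}z'=z$ and $\mathbb E_{u-1}w'=w$, expanding the square gives
$$\mathbb E_{u-1}\big[w'(\sqrt{q'}-\sqrt q)^2\big]=2\sqrt q\,\big(\sqrt{zw}-\mathbb E_{u-1}\sqrt{z'w'}\big).$$
The last bracket is nonnegative by the Cauchy–Schwarz inequality. As $q\le1$ and $z_{t,u}\le z'$, the right side is at most
$$2\big(\sqrt{z_{t,u-1}w_{t,u-1}}-\mathbb E_{u-1}\sqrt{z_{t,u}w_{t,u}}\big).$$
After applying $\mathbb E_t$, these terms telescope over $u>t$, with sum at most $2w_{t,t}$.

Next, Taylor's formula for $x^{3/2}$ gives
$$\mathbb E_{u-1}\frac{(w'-w)^2}{\sqrt{w\vee w'}}\le\frac83\big(\mathbb E_{u-1}w'^{\,3/2}-w^{3/2}\big).$$
These terms also telescope, with sum at most $\frac83\mathbb E_tw_{t,n}^{3/2}\le\frac83\sqrt\Gamma\,w_{t,t}$.

By (12), therefore,
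$$\mathbb E_t\sum_{t<u\le n}\chi_{t,u}\le14\sqrt\Gamma\,w_{t,t}.$$
Inserting this in (11) and using (9) proves (10). ∎

**Proof of Lemma A.3**

We use a stopping argument of John–Nirenberg type. Let $\sigma$ be an $(\mathcal A_t)$-stopping time, and put $F=\{\sigma<\infty\}$. Write $Q_n=\sum_{t\le n}\mathbb E_{t-1}b_t^2$ and $y_0=2304\,\Gamma/\kappa$. For $i\ge0$, define
$$b_t^{(i)}=b_t\,\mathbb 1\{\sigma<t,\ \kappa(Q_t-Q_\sigma)\le2^iy_0\}.$$
The indicator is $\mathcal A_{t-1}$-measurable. Hence $b^{(i)}$ is recordable, and $\sum_t\mathbb E(b_t^{(i)})^2\le\mathbb P(F)2^iy_0/\kappa$.

Let $M^{(i)}$ be its martingale from Lemma A.2. Doob's inequality gives
$$\sum_{i\ge0}\mathbb P\Big(\sup_n|M_n^{(i)}|>2^{i-1}y_0\Big)\le\frac{576\,\Gamma}{\kappa y_0}\,\mathbb P(F)=\frac14\mathbb P(F).$$

Let $O$ be the number of rounds $u>\sigma$ with $\iota(u)\le\sigma$. On $\{\sigma=s\}$, the process
$$\sum_{t\le s}\big(z_{t,n}+\#\{u:\ s<u\le n,\ \iota(u)=t\}\big),\qquad n\ge s,$$
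is a martingale by (7). It starts at a value at most $\Gamma$ by (8). Thus $\mathbb EO\le\Gamma\,\mathbb P(F)$, and $\mathbb P(O>4\Gamma)\le\mathbb P(F)/4$.

Consider an outcome in $F$ outside these exceptional events. For $n>\sigma$, take the least $i\ge0$ with $\kappa(Q_n-Q_\sigma)\le2^iy_0$. Then $b_t^{(i)}=b_t$ for $\sigma<t\le n$, so
$$U_n-U_\sigma\le M_n^{(i)}+\Gamma+O-\kappa(Q_n-Q_\sigma)\le\frac{y_0}2+5\Gamma\le\frac{1157\,\Gamma}{\kappa}.$$

Put $A=1200\,\Gamma/\kappa$, $\sigma_0=0$, and $\sigma_j=\inf\{n:U_n>jA\}$ for $j\ge1$. The increments of $U$ are at most $2$, so $U_{\sigma_j}\le jA+2$. The preceding bound with $\sigma=\sigma_j$ gives
$$\mathbb P(\sigma_{j+1}<\infty)\le\tfrac12\,\mathbb P(\sigma_j<\infty).$$
Hence $\mathbb P(\sup_nU_n>y)\le2^{-\lfloor y/A\rfloor}$. ∎

**Proof of Theorem 3.1**

We use Theorem 3.3 and two further lemmas.

**Lemma A.4** Let $\mathcal P$ be a countable product of copies of $[0,B]$, and let $(\Phi_e)$ be a family of continuous convex functions on $\mathcal P$. Suppose that every finite convex combination of them has minimum at most $A$. Then some $\phi\in\mathcal P$ satisfies $\Phi_e(\phi)\le A$ for all $e$.

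**Lemma A.5** Let $G$ put mass $1-\gamma$ at $0$ and mass $\gamma$ at $2$, and let $V_t=Y_t$. Fix distinct points $x_1,\dots,x_m$ and $0<\Delta\le1/4$. For $\theta\in\{-1,1\}^m$, put $f_\theta(x_j)=3/2+\theta_j\Delta$. There is an absolute $c_0>0$ such that the following hold for every forecaster.

(a) If $\Delta^2\le c_0m/(\gamma n)$, there are $\theta$ and an i.i.d. environment satisfying (4) with $r=f_\theta$ in which $\mathbb ER_n(f_\theta)\ge n\Delta^2/16$.

(b) If $m\ge2\gamma n$, there is an environment in which $\mathbb E\max_\theta R_n(f_\theta)\ge n\Delta/16$.

*Step 1: finite records.* Let $K_t=\{k:p_k\ge e^{-t}\}$, a finite set. Round $1/Y_t$ and $f_{k,t}$ down to multiples of $2^{-t}$, and call the results $Z_t$ and $\bar f_{k,t}$. Put
$$\rho_t(k)=(1-\widehat Y_tZ_t)^2-(1-\bar f_{k,t}Z_t)^2,\qquad \bar R_n(k)=\sum_{t\le n}\mathbb 1\{k\in K_t\}\rho_t(k).$$
All losses lie in $[0,B^2]$, and rounding changes the $t$-th term of (1) by at most $6B^22^{-t}$. Therefore
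$$R_n(k)\le\bar R_n(k)+B^2\log(1/p_k)+6B^2. \tag{13}$$

Let the record $I_t$ consist of

- $\delta_s$, $\delta_sZ_s$ and $\mathbb 1\{T_s<T_{s'}\}$, for $s,s'\le t$;
- $\bar f_{k,s}$, for $s\le t+1$ and $k\in K_s$.

It takes values in a finite set that does not depend on the environment. The filtration $\mathcal A_t=\sigma(I_t)$ is admissible. We consider forecasters $\widehat Y_t=\phi_t(I_{t-1})\in[0,B]$. They are measurable, and they form a countable product $\mathcal P$ of copies of $[0,B]$.

Put $\lambda=\gamma/(240000B^2)$. For an environment $e$ and a horizon $m$, define
$$\Phi_{e,m}(\phi)=\mathbb E^{e}\sum_kp_k\max_{0\le n\le m}\exp\big(\lambda\bar R_n(k)\big).$$
This function depends on finitely many coordinates of $\phi$, and it is continuous and convex.

*Step 2: finite mixtures.* Fix a probability distribution on finitely many environments. Draw one of them at time zero and include its index in $\mathcal H_0$. Then (H1)–(H3) hold with a random $G$.

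In this mixture, let $\widehat Y_t$ minimize $a\mapsto\mathbb E_{t-1}(1-aZ_t)^2$ over $[0,B]$. This defines an element of $\mathcal P$. For $k\in K_t$, the first-order condition and a factorization of $\rho_t(k)$ give
$$\mathbb E_{t-1}\rho_t(k)\le-(\bar f_{k,t}-\widehat Y_t)^2\,\mathbb E_{t-1}Z_t^2,\qquad |\rho_t(k)|\le2B\,|\bar f_{k,t}-\widehat Y_t|\,Z_t. \tag{14}$$

Hence $a_t=\mathbb 1\{k\in K_t\}\rho_t(k)/B^2$ is recordable and satisfies $\mathbb E_{t-1}a_t+\frac14\mathbb E_{t-1}a_t^2\le0$. Theorem 3.3 with $\kappa=1/4$ yields
$$\mathbb P\big(\sup_n\bar R_n(k)>y\big)\le4e^{-2\lambda y}.$$
Integration gives $\mathbb E\sup_ne^{\lambda\bar R_n(k)}\le5$ for every $k$. Thus every finite convex combination of the $\Phi_{e,m}$ has minimum at most $5$.

*Step 3: conclusion.* By Lemma A.4 and monotone convergence, a single forecaster satisfies
$$\mathbb E\sum_kp_k\sup_ne^{\lambda\bar R_n(k)}\le5$$
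in every environment. Markov's inequality and (13) give (3).

For the upper bound in (ii), take $p_k=1/N$, integrate (3), and also use $R_n(k)\le B^2n$. For the lower bound, apply Lemma A.5(a) with $m=\lfloor\log_2N\rfloor$ and $\Delta^2=\min\{1/16,\,c_0m/(\gamma n)\}$. The experts are the $f_\theta$, repeated if necessary, and the points $x_j$ serve only as labels. ∎

**Proof of Lemma A.4**

Sion's (1958) theorem allows minimum and maximum to be exchanged for a continuous convex–concave function on a product of compact convex sets. Apply it to $\mathcal P$ and the simplex over a finite subfamily. It shows that the closed sets $\{\Phi_e\le A\}$ have the finite intersection property. Since $\mathcal P$ is compact, they have a common point. ∎

**Proof of Lemma A.5**

(a) We follow Assouad's method. Let $X_t$ be uniform on the $m$ points and let $Y_t\in\{1,2\}$, with
$$\mathbb P(Y_t=1|X_t=x_j)=\frac{2-f_\theta(x_j)}{3f_\theta(x_j)-2}.$$
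Then (4) holds with $r=f_\theta$. These probabilities lie in $[1/13,3/7]$ and change by $O(\Delta)$ when $\theta_j$ changes sign.

A round carries information about $\theta_j$ only if $X_t=x_j$ and $\delta_t=1$, which has probability $\gamma/m$. Changing $\theta_j$ thus changes the law of the first $n$ observations by a Kullback–Leibler divergence of at most $cn\gamma\Delta^2/m$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$.

Given $X_t=x_j$, the mean of $(\widehat Y_t-f_\theta(x_j))^2$, averaged over the two signs of $\theta_j$, is therefore at least $\Delta^2/4$. The expected excess loss in round $t$ equals $\mathbb E[(\widehat Y_t-f_\theta(X_t))^2/Y_t^2]$, and $Y_t\le2$. Summing over $t$ and averaging over $\theta$ proves (a).

(b) Draw independent $y_1,\dots,y_m\in\{1,2\}$ with $\mathbb P(y_j=1)=1/5$, and put $\theta_j=2y_j-3$. The function $a\mapsto\mathbb E\ell(a,y_j)$ is minimized at $3/2$.

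If exactly $j-1<m$ earlier rounds were uncensored, set $(X_t,Y_t)=(x_j,y_j)$ and call the round active. Otherwise set $(X_t,Y_t)=(x_1,f_\theta(x_1))$, so that $f_\theta$ has zero loss.

In an active round, $y_j$ is independent of the available data, so no forecast beats $3/2$ in expectation. On the other hand,
$$\ell(3/2,y_j)-\ell(f_\theta(x_j),y_j)=\frac{\Delta-\Delta^2}{y_j^2}\ge\frac\Delta8 .$$
By Markov's inequality and $m\ge2\gamma n$, each round $t\le n$ is active with probability at least $1/2$. This proves (b). ∎

**Proof of Theorem 3.2**

*Entropy.* Let $\mathcal R_j\subset\mathcal R$ be a minimal $2^{-j}$-net in the supremum norm, and put $H_j=1+\log|\mathcal R_j|$. We recall the coding argument of Kolmogorov and Tikhomirov (1959).

Round the values of $f$ on a minimal $2^{-i}$-net of $\mathcal K$ down to multiples of $2^{-i\beta}$. Given the code at level $i-1$, each value at level $i$ has a bounded number of possibilities. Two functions with the same code at level $i$ differ by at most $3\cdot2^{-i\beta}$. With $\alpha=D/\beta$, it follows that
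$$H_j\le c\,2^{j\alpha}\ \text{ under (K1)},\qquad H_j\le\exp(c\,2^{j\alpha})\ \text{ under (K2)}. \tag{15}$$

*Upper bounds.* Fix $0\le i\le J$, and use the members of $\mathcal R_i,\dots,\mathcal R_J$ as experts. Form the finite records as in the proof of Theorem 3.1, now with all these experts present from the start and with rounding mesh $2^{-J}$. Rounding, and replacing $\mathcal R$ by $\mathcal R_J$, cost at most $cn2^{-J}$. Take a finite mixture of environments and the forecaster of Step 2 in that proof.

Assign to each member of $\mathcal R_j$ a parent in $\mathcal R_{j-1}$ at distance at most $2^{1-j}$. Each $f_J\in\mathcal R_J$ then has a chain of ancestors $f_{J-1},\dots,f_i$. The rounded values of $f_j$ and $f_{j-1}$ differ by at most $3\cdot2^{-j}$. Hence $e_{j,t}=\rho_t(f_j)-\rho_t(f_{j-1})$ satisfies $|e_{j,t}|\le6B2^{-j}$.

By (14) and the inequality $x^2\ge\frac12y^2-(x-y)^2$,
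$$\mathbb E_{t-1}\rho_t(f_J)\le-\frac{\mathbb E_{t-1}\rho_t(f_i)^2}{8B^2}+9\cdot4^{-i}.$$
Consequently
$$\begin{aligned}\sum_{t\le n}\rho_t(f_J)\le9n4^{-i}&+\sum_{t\le n}\Big[\rho_t(f_i)-\mathbb E_{t-1}\rho_t(f_i)-\frac{\mathbb E_{t-1}\rho_t(f_i)^2}{8B^2}\Big]\\&+\sum_{j=i+1}^J\sum_{t\le n}(e_{j,t}-\mathbb E_{t-1}e_{j,t}).\end{aligned}$$

By Theorem 3.3 with $\kappa=1/8$ and a union bound, the expected maximum over $f_i$ of the first sum on the right is at most $cH_i/\gamma$.

At level $j$ there are $|\mathcal R_j|$ possible sequences $(e_{j,t})$. The same theorem bounds the expected maximum of their centered sums by $c2^{-j}\{\kappa n+H_j/(\gamma\kappa)\}$, for any $\kappa\in(0,1]$. Take $\kappa=\sqrt{H_j/(\gamma n)}$ if this is at most one, and use the trivial bound $cn2^{-j}$ otherwise.

The expected maximum over $\mathcal R_J$ of the rounded regret is continuous and convex in the forecaster. Lemma A.4 therefore gives
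$$\mathcal V_n\le c\Big(2^{-J}+4^{-i}+\frac{H_i}{\gamma n}+\sum_{j=i+1}^J2^{-j}\sqrt{\frac{H_j}{\gamma n}}\Big).$$

Since $\mathcal V_n\le B^2$, we may assume that $\gamma n$ is large. Under (K1), choose $2^{-i}\asymp(\gamma n)^{-1/(2+\alpha)}$. Take $J=2i$ if $\alpha<2$, and $2^{-J}\asymp(\gamma n)^{-1/\alpha}$ if $\alpha>2$. Under (K2), take $i=J$ to be the largest integer for which the bound in (15) is at most $\sqrt{\gamma n}$. These choices give the three upper bounds.

*Lower bounds.* For small $h$, choose $m\ge\mathcal N(h)$ points of $\mathcal K$ at mutual distances at least $h$, and let $\Delta=h^\beta/4$. Each $f_\theta$ of Lemma A.5 extends to a member of $\mathcal R$, namely
$$x\mapsto B\wedge\min_j\{f_\theta(x_j)+d(x,x_j)^\beta\}.$$

Let $c'$ be a small constant. Under (K1), apply Lemma A.5(a) with $h=c'(\gamma n)^{-1/(2\beta+D)}$, and Lemma A.5(b) with $h=c'(\gamma n)^{-1/D}$. Under (K2), apply Lemma A.5(b) with $h=c'(\log\gamma n)^{-1/D}$. This gives the three lower bounds. ∎

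**Proof of Corollary 4.1**

Apply Theorem 3.1(i), giving weight $1/\{j(j+1)|\mathcal R_j|\}$ to each member of $\mathcal R_j$, for $j\ge1$. Choose $f\in\mathcal R_j$ within $2^{-j}$ of $r$. By (4),
$$\mathbb E\ell(f(X_t),Y_t)-\mathbb E\ell(r(X_t),Y_t)=\mathbb E\frac{(f(X_t)-r(X_t))^2}{Y_t^2}\le4^{-j}.$$
Hence, for every $j$,
$$\frac1n\,\mathbb ER_n(r)\le4^{-j}+\frac{c\{H_j+\log(j+1)\}}{\gamma n}.$$
Optimizing over $j$ with (15) gives the upper bounds.

For the lower bounds, use Lemma A.5(a) with the separated points above and $\Delta=h^\beta/4$. Take $h=c'(\gamma n)^{-1/(2\beta+D)}$ under (K1), and $h=c'(\log\gamma n)^{-1/D}$ under (K2). ∎

**Proof of Corollary 4.2**

The responses $Y_t\wedge\tau$ satisfy (H1)–(H3). Their censored observations can be computed from the data: the observed value is $T_t\wedge\tau$, and it is uncensored exactly when $\delta_t=1$ or $T_t\ge\tau$. Apply Theorem 3.1(i) to these responses. Finally, for $0\le a\le B\le\tau<y$, we have $0\le\ell(a,y)-\ell(a,\tau)\le2B/\tau$. ∎

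**Proof of Proposition 4.3**

*Upper bound.* Fix $k$ and put $e_t=(\widehat Y_t-f_{k,t})/Y_t$. The $t$-th term of $R_n(k)$ is $g_{k,t}-e_t^2$, and $|g_{k,t}|\le2B|e_t|\le2B^2$.

Since $\sum_j\pi_{j,t}g_{j,t}=0$ and $\eta\widehat w_t|g_{j,t}|\le1/4$, the weights in (5) remain a probability vector. From $\pi_{k,n+1}\le1$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/4$, we get
$$\sum_{t\le n}\widehat w_tg_{k,t}\le\eta^{-1}\log(1/p_k)+\eta\Gamma\sum_{t\le n}\widehat w_tg_{k,t}^2 .$$

Write $\mathbb E[\widehat w_t|\mathcal H_{t-1}]=1+\xi_t$. We have $\eta\Gamma g_{k,t}^2\le e_t^2/2$ and
$$|\xi_t|\big(|g_{k,t}|+\eta\Gamma g_{k,t}^2\big)\le\tfrac52B|\xi_te_t|\le\tfrac12e_t^2+4B^2\xi_t^2 .$$
Taking expectations gives
$$\mathbb ER_n(k)\le\eta^{-1}\log(1/p_k)+4B^2\sum_{t\le n}\mathbb E\xi_t^2. \tag{16}$$
By (H3), $|\xi_t|\le\Gamma|\bar G_{t-1}(V_t)-\bar G(V_t)|$.

Condition on $(V_t)$. Put $\Lambda=-\log\bar G$, $n_t(v)=\#\{s<t:V_s\ge v\}$ and $N_t(v)=\#\{s<t:T_s\ge v\}$. Let $M^c$ be the martingale obtained by subtracting $\int N_t\,d\Lambda$ from the process counting the censored observations before round $t$. Duhamel's formula (Gill, 1980) states that, almost surely,
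$$\bar G_{t-1}(V_t)-\bar G(V_t)=\int_0^{V_t}\bar G_{t-1}(v)\frac{\bar G(V_t)}{\bar G(v)}\Big[\mathbb 1\{N_t=0\}\,d\Lambda-\frac{\mathbb 1\{N_t>0\}}{N_t}\,dM^c\Big].$$

The factor before the bracket is at most one, and so is its integral against $d\Lambda$. Since $N_t(v)$ is binomial, $\mathbb E(N_t(v)+1)^{-1}\le W(v)/(n_t(v)+1)$. Jensen's inequality, the martingale isometry and $W\,d\Lambda=dW$ now give
$$\mathbb E\big(\bar G_{t-1}(V_t)-\bar G(V_t)\big)^2\le6\int_0^{V_t}\frac{dW(v)}{n_t(v)+1}.$$
The right sides sum over $t\le n$ to at most $6\Gamma(1+\log n)$. Substitution in (16) proves the bound.

*Divergence.* Let $V_t=Y_t\in\{1,2\}$ be i.i.d. with $\mathbb P(Y_t=1)=1/5$. Let $G$ be continuous with $\bar G(1)=1$ and $\bar G(2)=1/2$. Put $\vartheta_t=1/(2\max\{1/4,\bar G_{t-1}(2)\})$, and take the experts
$$f_{1,t}=\frac32,\qquad f_{2,t}=\frac{1+2\vartheta_t}{1+\vartheta_t}.$$

Given the earlier rounds, $f_{2,t}$ minimizes the conditional mean of $\widehat w_t\ell(a,Y_t)$, which is $\frac15\ell(a,1)+\frac45\vartheta_t\ell(a,2)$. By convexity, $\pi_{2,t}$ is a submartingale in $[0,1]$ that starts at $1/2$. Its limit is therefore positive with probability at least $1/2$.

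The estimate $\bar G_{t-1}(2)$ is the uncensored proportion among the earlier rounds with response $2$. For a simple symmetric random walk $S_m$, Donsker's theorem shows that $\sum_{m=j}^{2j}(S_m/m)^2$ converges in law to a strictly positive variable. Thus $\sum_m(S_m/m)^2=\infty$ almost surely, and hence $\sum_t(f_{2,t}-3/2)^2=\infty$ almost surely.

On $\{\lim_t\pi_{2,t}>0\}$ it follows that $\sum_t(\widehat Y_t-3/2)^2=\infty$. The increments of $R_n(1)$ have conditional mean $\frac25(\widehat Y_t-3/2)^2$ and conditional variance at most $c(\widehat Y_t-3/2)^2$. The martingale strong law gives $R_n(1)\to\infty$ on this event. ∎
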